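# The Lifespan of the Path of Minimizers in Differential Semblance Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Differential Semblance Optimization (DSO) approaches a nonconvex Output Least–Squares (OLS) problem through a family of penalty problems. Gockenbach proved that, for small smooth noise and under several range conditions, stationary points of these problems form a path ending at a local OLS minimizer. We determine how much regularity such a path needs, and how long it survives without that regularity. The setting is abstract. There are finitely many nonlinear parameters, restricted to a compact set on which the dual problem has a single, nondegenerate stationary point.

We remove the range conditions and show that the path consists of unique global minimizers. Under a uniform regularity assumption, which holds for the plane wave detection and layer–over–half–space problems, it suffices that the exact data have one derivative and that the noise be small in the corresponding norm. If instead the noise has small size $\eta$ in the norm of order $s\in[0,1)$, the path exists until the penalty parameter reaches a constant times $\eta^{-1/(1-s)}$. A plane wave example shows that this exponent is optimal.

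## 1 Introduction

Many velocity inversion problems have a forward map $A(x)y$ that is nonlinear in the velocity parameters $x$ and linear in the remaining parameters $y$. Physical models obey a linear constraint $Wy=0$. For data $d$, the OLS and DSO objective functions are

$$J_\infty(x,d)=\min_{Wy=0}\|A(x)y-d\|^2,\qquad J_r(x,d)=\min_y\left\{\|A(x)y-d\|^2+r^2\|Wy\|^2\right\}.$$

The first typically has many local minimizers. One therefore minimizes $J_r$ for a small $r$ and follows the minimizer as $r$ increases.

Gockenbach [2, Theorems 21, 23 and 25] justified this procedure in a scale of data spaces $D_s$ modeled on the Sobolev spaces. He assumes that the noise belongs to $D_m$ with $m\ge3$ and is small in $D_2$, that $J_r$ is smooth, and that the exact data satisfy three range conditions. He obtains a continuous path of stationary points converging to a local minimizer of $J_\infty$. He leaves open whether this minimizer is global, and whether the smoothness of $J_r$ follows from his other axioms.

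We answer both questions. With the continuity convention stated in Section 3.3, the other axioms imply that $J_r$ is $C^2$, which is all the smoothness we need. Without any range condition, the path consists of unique global minimizers over the compact search set. Our main result, Theorem 1, also treats rougher data. For small noise $e$, the path begins at $r$ of order $\|e\|_{D_0}$ and extends as follows.

| Extra assumption | Exact data or model | Noise | Path reaches |
|---|---|---|---|
| none | data in $D_2$ | small in $D_2$ | $r=\infty$ |
| none | model with two extra derivatives | size $\eta$ in $D_0$ | $r=c\eta^{-1}$ |
| (H5) | data in $D_1$ | small in $D_1$ | $r=\infty$ |
| (H5) | data in $D_1$ | size $\eta$ in $D_s$, $0\le s<1$ | $r=c\eta^{-1/(1-s)}$ |

Here (H5) says that elliptic regularity for the inner problem is uniform in $r$. None of the exponents in the last two columns can be improved. In particular, for plane waves, noise of size $\eta$ in $D_s$ can destroy *every* continuous path of stationary points by the time $r=C\eta^{-1/(1-s)}$.

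Section 2 recalls the model problems, and Section 3 gives the assumptions. Section 4 treats the inner minimization. Section 5 contains the derivative estimates, the main theorem and two abstract counterexamples. In Section 6 we discuss related work, apply the theorem to the model problems, and prove that it is sharp for plane waves.

## 2 Two model problems

Let the receiver coordinate $h$ range over a compact interval $I$, and let $t\in\mathbb T=\mathbb R/2\pi\mathbb Z$. We use normalized measures and functions with mean zero in $t$. Both examples of [2] have the form

$$A(x)y(h,t)=\frac{\partial y}{\partial t}\bigl(h,t-\tau(x,h)\bigr),\qquad W=\frac{\partial}{\partial h},\tag{2.1}$$

with a smooth travel time $\tau$.

- For *plane wave detection*, $I=[-1,1]$, $x\in\mathbb R$ and $\tau=-xh$.
- For the *layer–over–half–space problem*, $I=[0,H]$, $x=(c,z)\in(0,\infty)^2$ and $\tau=2\sqrt{z^2+h^2}/c$.

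Differentiating $A(x)$ in $x$ produces a time derivative, so at frequency $n$ it costs a factor $n$. We shall see that differentiating $J_r$, for $r\geq1$, costs only $\min(n,r)$. This determines the norm in which to measure the noise.

## 3 Abstract formulation

### 3.1 Spaces and operators

All spaces are real Hilbert spaces. Let $U$ be an open subset of a finite–dimensional space $X$. Let $\Lambda\ge I$ be self-adjoint on $D_0$, and let $D_s$ be the domain of $\Lambda^s$, with norm $\|d\|_s=\|\Lambda^sd\|_0$. The spaces $Y_{1+s}$ are generated in the same way from $Y_1$. For $1\le R\le\infty$ put

$$\|d\|_{(R)}=\|\min(\Lambda,R)\,d\|_0 .$$

Then $\|d\|_{(\infty)}=\|d\|_1$, and for finite $R$,

$$\|d\|_0\le\|d\|_{(R)}\le R^{1-s}\|d\|_s\qquad(0\le s\le1).\tag{3.1}$$

We use the interpolation theorem for such scales [4, Chapter 1]. If an operator or bilinear form has bounds $C_0$ and $C_1$ for two pairs of indices, then it has a bound $C\sqrt{C_0C_1}$ for the pair midway between them.

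Primes denote derivatives in $x$ along a unit vector $v$. Unspecified constants are uniform in $v$, in $r$, and for $x$ in compact subsets of $U$.

Call a family $L(x)$ of bounded symmetric operators *weakly $C^2$* if $\langle L(x)y,y\rangle$ is $C^2$ for every $y$. By polarization and the uniform boundedness principle, $L'$ and $L''$ are then locally bounded operators. Hence $L$ is $C^1$ in norm and $L''$ is weakly continuous. The usual product and inverse rules hold, with second derivatives understood weakly.

### 3.2 Assumptions

Adjoints are taken with respect to $Y_1$, $D_0$ and a further space $E$.

**(H1)** $A(x)\in\mathcal L(Y_1,D_0)$ is injective, $W\in\mathcal L(Y_1,E)$, and there is $a>0$ with $\|A(x)y\|_0^2+\|Wy\|^2\ge a^{-1}\|y\|_{Y_1}^2$ for all $x,y$.

**(H2)** Let $j,k\ge0$ be integers with $j+k\le2$. For $y\in Y_{1+j+k}$, the map $x\mapsto A(x)y$ is $C^j$ into $D_k$. For $d\in D_{j+k}$, the map $x\mapsto A(x)^*d$ is $C^j$ into $Y_{1+k}$.

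**(H3)** $G(x)=A(x)^*A(x)$ is weakly $C^2$. Near each $x_0\in U$ there are operators $T(x)$ on $Y_1$, uniformly bounded together with their inverses, such that $A(x)T(x)=A(x_0)$ and $B(x)=T(x)^*W^*WT(x)$ is weakly $C^2$.

**(H4)** $K\subset U$ is compact, $x^*$ is interior to $K$, and $d^*=A(x^*)y^*$ with $Wy^*=0$. For each $x\in K$, $d^*$ is in the range of $A(x)$. The dual objective function $J_0(x)=\|WA(x)^{-1}d^*\|^2$ has no stationary point in $K$ except $x^*$, and $\nabla^2J_0(x^*)$ is positive definite.

Near $x_0\in K$ we have $J_0(x)=\langle B(x)y_0,y_0\rangle$ with $y_0=A(x_0)^{-1}d^*$, so $J_0$ is automatically $C^2$. Assumption (H4) restates (C1)–(C4) of [2].

These four assumptions hold throughout Sections 4 and 5. The next is used only where it is named.

**(H5)** The operators $(G(x)+r^2W^*W)^{-1}$ are bounded on $Y_3$, uniformly for $1\le r<\infty$ and $x$ in compact subsets of $U$.

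This is a version of the ellipticity axiom (B9) of [2] that is uniform in $r$. It is not among the axioms listed there.

### 3.3 Comparison with the earlier axioms

This subsection uses the notation of [2, Section 5] and is not needed later. The axioms there posit $DA=AQ$, where $Q$ has order one and $Q_0=Q+Q^T$ has order zero, in a calculus where commutators gain one order.

They do not fully specify the dependence on $x$, so we adopt the following convention. The operators $A$, $Q$, $DQ$, $Q_0$, $DQ_0$, and those formed from them and $W$ by products, transposes and commutators, are strongly continuous in $x$ at their orders. The derivatives $DQ$ and $DQ_0$ have orders one and zero, as in [2, Theorem 14]. The $D_k$ form a Hilbert scale.

**Lemma 1** *With this convention, axioms (B1)–(B9) of [2] imply (H1)–(H3), after passing to equivalent norms.*

**Proof:** Let $\tilde N=A^TA+W^TW$, evaluated at a fixed point of $U$. By (B9) and symmetry, $\tilde N:Y_k\to Y_{k-2}$ is an isomorphism for every $k$. Thus $\tilde N^{1/2}$ generates the scale $Y_k$, and we use the norms $\langle\tilde N^ky,y\rangle_{Y_0}^{1/2}$. Then $A^*=\tilde N^{-1}A^T$. Axioms (B3) and (B9) give (H1). The identities $DA=AQ$ and $DA^T=Q^TA^T$, integrated along segments, extend by density and give (H2).

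If $L$ has order $m$, then so does

$$LQ+Q^TL=[L,Q]+Q_0L,\tag{3.2}$$

and the same holds with $DQ$ in place of $Q$. Apply this twice, starting from $L=A^TA$. For $y\in\bigcap Y_k$, the first two derivatives of $\|A(x)y\|_0^2$ are continuous and bounded by $C\|y\|_{Y_1}^2$. By density, $G$ is weakly $C^2$.

For $w=x-x_0$ consider $\dot y=-Q(x_0+tw)[w]\,y$ on $0\le t\le1$. Identity (3.2) with $L=\tilde N^k$ gives $|\frac{d}{dt}\|y\|_{Y_k}^2|\le C_k\|y\|_{Y_k}^2$ for all $k\ge0$. The Galerkin approximations defined by the spectral projections of $\tilde N$ obey the same estimates. The equation is therefore well posed, forward and backward, in each $Y_k$.

Let $T(x)$ be its time–one map. Since $A(x_0+tw)y(t)$ is constant, $A(x)T(x)=A(x_0)$. For $y\in\bigcap Y_k$, Duhamel's formula shows that $T(x)y$ is $C^1$ in each $Y_k$. Differentiating the last identity and using injectivity gives $DT=-QT$. Consequently

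$$D\langle LTy,Ty\rangle=\langle(DL-LQ-Q^TL)Ty,Ty\rangle .$$

Apply this twice, starting from $L=W^TW$. By (3.2) and density, $B$ is weakly $C^2$. □

## 4 Analysis of the inner problem

Put $S_r=(G+r^2W^*W)^{-1}$ for finite $r$. Put $S_\infty=(\Pi G|_{\mathcal N(W)})^{-1}\Pi$, where $\Pi$ is the orthogonal projection onto the null space $\mathcal N(W)$. By (H1), $\|S_r\|\le a\max(1,r^{-2})$. The normal equations give

$$J_r(x,d)=\langle M_r(x)d,d\rangle,\qquad M_r=I-AS_rA^*\qquad(0<r\le\infty).$$

We write $J_r(x;d,e)=\langle M_r(x)d,e\rangle$ for the bilinear form. From its definition as a minimum, $J_r$ is nondecreasing in $r$ and $0\le M_r\le I$. Hence

$$\bigl|J_r(x,d+e)^{1/2}-J_r(x,d)^{1/2}\bigr|\le\|e\|_0.\tag{4.1}$$

The next lemma is a form of the classical convergence of the penalty method; compare [2, Theorem 9].

**Lemma 2** *For $0<r\le\infty$ we have $S_r'=-S_rG'S_r$. For each $z\in Y_1$, $S_r(x)z$ is continuous on $U\times(0,\infty]$.*

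**Proof:** The first statement is the inverse rule. It shows that $S_r$ is locally Lipschitz in $x$, uniformly for $r$ bounded away from zero. It remains to prove continuity in $r$ at $r=\infty$ for fixed $x$.

The vectors $u_r=S_rz$ and $rWu_r$ are bounded as $r\uparrow\infty$. Any weak limit $u$ of $u_r$ lies in $\mathcal N(W)$ and satisfies $\Pi Gu=\Pi z$. So $u_r\rightharpoonup u_\infty$. For $r\ge1$,

$$a^{-1}\|u_r-u_\infty\|_{Y_1}^2\le\langle(G+r^2W^*W)(u_r-u_\infty),u_r-u_\infty\rangle=\langle z,u_r-u_\infty\rangle\to0.\qquad\square$$

## 5 Analysis of the outer problem

### 5.1 Derivatives for arbitrary data

The substitution $y\mapsto T(x)y$ moves all dependence on $x$ into the penalty. This is the familiar reason for the smoothness of differential semblance [6], [7]. To obtain the correct growth in $r$, we combine it with an operator form of Glaeser's inequality for nonnegative functions [1].

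**Lemma 3** *For $r<\infty$ and $d,e\in D_0$, the function $J_r(\cdot\,;d,e)$ is $C^2$, and*

$$|J_r^{(j)}(x;d,e)|\le C\max(1,r)^j\,\|d\|_0\|e\|_0\qquad(j=1,2).$$

**Proof:** Work near $x_0$, and put

$$A_0=A(x_0),\qquad P=A_0^*A_0+r^2B(x),\qquad y_d=P^{-1}A_0^*d .$$

Since $P=T^*(G+r^2W^*W)T$, we have $P\ge c\min(1,r^2)I$. The substitution gives $J_r(x;d,e)=\langle d,e\rangle-\langle P^{-1}A_0^*d,A_0^*e\rangle$. In particular $\langle Py_d,y_d\rangle\le\|d\|_0^2$. By (H3) the form is $C^2$, with

$$J_r'=r^2\langle B'y_d,y_e\rangle,\qquad J_r''=r^2\langle B''y_d,y_e\rangle-2r^4\langle P^{-1}B'y_d,B'y_e\rangle.\tag{5.1}$$

It therefore suffices to show that $\pm r^2B^{(j)}\le C\max(1,r)^jP$. This is immediate if $r\le1$ or $j=2$.

Let $j=1$ and $r\ge1$. In a smaller neighborhood of $x_0$, Taylor's formula gives

$$0\le B(x\mp tv)\le B(x)\mp tB'(x)+Ct^2I\qquad(0<t\le t_0).$$

Taking $t=t_0/r$ yields $\pm r^2B'\le Cr(r^2B+I)\le CrP$. □

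### 5.2 Derivatives for regular data

**Lemma 4** *For $d,e\in D_2$, the function $J_r(x;d,e)$ and its first two $x$–derivatives are continuous on $U\times(0,\infty]$, and*

$$|J_r''(x;d,e)|\le C\|d\|_2\|e\|_2 .$$

**Proof:** Put $b=A^*d$, $g=A^*e$ and $u=S_rb$. Then $J_r(x;d,e)=\langle d,e\rangle-\langle u,g\rangle$, and $b,g$ are $C^2$ in $Y_1$. We have

$$u'=S_r(b'-G'u),\qquad u''=S_r(b''-2G'u'-G''u),\tag{5.2}$$

$$-J_r'=\langle u',g\rangle+\langle u,g'\rangle,\qquad -J_r''=\langle u'',g\rangle+2\langle u',g'\rangle+\langle u,g''\rangle.\tag{5.3}$$

By Lemma 2, $u$, $u'$ and $S_rg$ are continuous in norm as functions of $(x,r)$. Since $\langle u'',g\rangle=\langle b''-2G'u'-G''u,S_rg\rangle$, every term in (5.3) is continuous. The bound follows from $\|S_r\|\le a$ when $r\ge1$, and from Lemma 3 when $r\le1$. □

**Lemma 5** *Assume (H5). The continuity statement of Lemma 4 then holds for $d,e\in D_1$. Moreover, if $1\le R\le\infty$, $0<r\le R$, and $\|d\|_{(R)},\|e\|_{(R)}$ are finite, then*

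$$|J_r'(x;d,e)|\le C\|d\|_{(R)}\|e\|_0,\qquad|J_r''(x;d,e)|\le C\|d\|_{(R)}\|e\|_{(R)},\tag{5.4}$$

*with $C$ independent of $R$.*

**Proof:** Lemma 3 gives the bounds for $r\le1$, so let $1\le r\le\infty$. The operators $S_r$ are uniformly bounded on $Y_3$; for $r=\infty$ this follows from Lemma 2 and weak compactness. By interpolation they are uniformly bounded on $Y_2$. By (H2), $G'=(A^*)'A+A^*A'$ is bounded from $Y_3$ to $Y_2$. For $d\in D_2$, (5.2) now gives

$$\|u\|_{Y_2}+\|u'\|_{Y_1}\le C\|d\|_1,\qquad\|u\|_{Y_3}+\|u'\|_{Y_2}+\|u''\|_{Y_1}\le C\|d\|_2 .$$

For $e\in D_2$, rewrite the right sides of (5.3) as $\langle Au'+A'u,e\rangle$ and $\langle Au''+2A'u'+A''u,e\rangle$. We obtain

$$|J_r'|\le C\|d\|_1\|e\|_0,\qquad|J_r''|\le C\|d\|_2\|e\|_0.\tag{5.5}$$

The form $J_r''$ is symmetric, so it is also bounded on $D_0\times D_2$. Interpolation gives

$$|J_r''|\le C\|d\|_1\|e\|_1.\tag{5.6}$$

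Approximating elements of $D_1$ by elements of $D_2$ therefore gives local $C^2$ convergence, uniformly in $r$. This proves the continuity statement and the case $R=\infty$.

For finite $r$, interpolation between (5.5) and Lemma 3 gives

$$|J_r''|\le Cr\|d\|_1\|e\|_0.\tag{5.7}$$

Split $d=d_\flat+d_\sharp$ by the spectral projections onto $\Lambda\le R$ and $\Lambda>R$. Then $\|d_\flat\|_1+R\|d_\sharp\|_0\le\sqrt2\,\|d\|_{(R)}$. Split $e$ likewise. The four terms of $J_r''$ are bounded by (5.6), (5.7) and Lemma 3. For $J_r'$, split only $d$ and use (5.5) and Lemma 3. □

### 5.3 Limiting behavior as $r\downarrow0$

**Lemma 6** *As $r+\|e\|_0/r\to0$, we have $r^{-2}J_r(\cdot,d^*+e)\to J_0$ in $C^2(K)$.*

**Proof:** It suffices to work on a small closed ball about a point $x_0\in K$, in the notation of Lemma 3. Let $r\le1$ and $Z_r=r^2P^{-1}$, so that $\|Z_r\|\le C$. For every $z$,

$$Z_rA_0^*A_0z=r^2(z-Z_rBz)=O(r^2).$$

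The range of $A_0^*A_0$ is dense because $A_0$ is injective. Hence $Z_r\to0$ strongly, uniformly in $x$ and on compact sets of vectors.

Let $A_0y_0=d^*$. The vectors $B(x)y_0$ and $B'(x)y_0$ range over compact sets. Thus $y_{d^*}=y_0-Z_rBy_0\to y_0$ uniformly. Also $\|y_e\|_{Y_1}\le C\|e\|_0/r$, so $y=y_{d^*+e}\to y_0$ uniformly. By (5.1),

$$r^{-2}J_r'=\langle B'y,y\rangle\to J_0',\qquad r^{-2}J_r''=\langle B''y,y\rangle-2\langle Z_rB'y,B'y\rangle\to J_0''$$

uniformly. Finally $r^{-2}J_r(x,d^*)=\langle y_{d^*},By_0\rangle\to J_0(x)$ uniformly, and (4.1) accounts for $e$. □

**Corollary 1** *There are $r_1\in(0,1]$, constants $\delta_1,c_0>0$, and a closed ball $N\subset\operatorname{int}K$ centered at $x^*$ with the following properties.*

1. *If $r\le r_1$ and $\|e\|_0\le\delta_1r$, then $J_r(\cdot,d^*+e)$ has a positive definite Hessian on $N$ and no stationary point in $K\setminus N$.*
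2. *For all $x\in K$ and $0<r\le\infty$,*
$$J_r(x,d^*)^{1/2}\ge c_0\min(r,1)\,|x-x^*|.\tag{5.8}$$

**Proof:** Choose $N$ so that $\nabla^2J_0$ is positive definite on $N$. Every zero of $J_0$ is stationary, so both $J_0$ and $|\nabla J_0|$ have positive lower bounds on $K\setminus N$. By Lemma 6 these three bounds pass to $r^{-2}J_r$, which proves the first assertion. With $e=0$ they give (5.8) for $r\le r_1$, because $J_r(\cdot,d^*)$ attains its minimum value zero at $x^*$. Monotonicity in $r$ gives the remaining cases, with a smaller $c_0$. □

### 5.4 The path of global minimizers

**Theorem 1** *Assume (H1)–(H4). There are constants $r_1\in(0,1]$ and $\delta,C>0$, depending only on the spaces, the operators, $K$ and $d^*$, for which the following holds. Let $0<r_0\le r_1$, $1\le R\le\infty$, and $d=d^*+e$ with $\|e\|_0\le\delta r_0$. Suppose that one of these conditions is satisfied:*

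- *(a) $d^*\in D_2$ and $\|e\|_2\le\delta$;*
- *(b) $y^*\in Y_3$, $R<\infty$ and $R\|e\|_0\le\delta$;*
- *(c) (H5) holds, $d^*\in D_1$ and $\|e\|_{(R)}\le\delta$.*

*Then, for $r\in[r_0,R]$, including $r=\infty$ when $R=\infty$:*

1. *$J_r(\cdot,d)$ is $C^2$ and has exactly one global minimizer $x_r(d)$ on $K$. This point is interior to $K$, and the Hessian there is positive definite. If $r\le r_1$, it is the only stationary point in $K$.*
2. *The map $r\mapsto x_r(d)$ is continuous. In particular, if $R=\infty$, it converges to the global minimizer of $J_\infty(\cdot,d)$ on $K$.*
3. *$|x_r(d)-x^*|\le C\|e\|_0/\min(r,1)$.*
4. *If $r\ge r_1$, the set $\{x\in K:J_r(x,d)\le J_r(x_{r_1}(d),d)\}$ lies in a ball on which $J_r(\cdot,d)$ is strongly convex.*
5. *If $d$ and $\tilde d$ both satisfy the hypotheses with (c), and $r\ge r_1$, then $|x_r(d)-x_r(\tilde d)|\le C\|d-\tilde d\|_0$.*

**Proof:** Take $r_1$ from Corollary 1, let $\delta\le\min(\delta_1,1)$, and put $\eta=\|e\|_0$.

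*Localization.* By (4.1) and (5.8),

$$c_0\min(r,1)|x-x^*|\le J_r(x,d)^{1/2}+\eta\quad(x\in K),\qquad J_r(x^*,d)^{1/2}\le\eta.\tag{5.9}$$

So every global minimizer satisfies the bound in assertion 3. Minimizers exist, since $J_r(\cdot,d)$ is $C^2$ by Lemmas 3–5.

*The range $r_0\le r\le r_1$.* Global minimizers lie within $2\delta/c_0$ of $x^*$. For small $\delta$ they are interior to $N$, and hence stationary. Corollary 1 gives assertion 1.

*The range $r_1\le r\le R$.* Put $3\gamma=2c_0^2r_1^2$. By (5.8), $\nabla^2J_r(x^*,d^*)\ge3\gamma I$. In case (b), (H2) gives $d^*\in D_2$. In every case, then, Lemma 4 or Lemma 5 shows that $\nabla^2J_r(x,d^*)$ is continuous on $U\times[r_1,\infty]$. Since $[r_1,\infty]$ is compact, there is a ball $|x-x^*|\le\epsilon$ inside $N$ on which

$$2\gamma I\le\nabla^2J_r(x,d^*)\le CI\qquad(r_1\le r\le\infty).\tag{5.10}$$

The noise changes the second derivative by

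$$2J_r''(x;d^*,e)+J_r''(x;e,e).\tag{5.11}$$

In case (a) this is $O(\delta)$ by Lemma 4, and in case (c) it is $O(\delta)$ by Lemma 5. In these cases let $V$ be the ball of radius $\epsilon$ about $x^*$.

In case (b) let $V$ have radius $\epsilon/R$. Put $f(x)=d^*-A(x)y^*$. By (H2), $f$ is $C^2$ in $D_0$, and $\|f\|_0\le C/R$ on $V$. Since $Wy^*=0$, we have $M_r(x)A(x)y^*=0$, so $J_r(x;d^*,e)=\langle M_r(x)f(x),e\rangle$. On $V$, Lemma 3 gives

$$|J_r''(x;d^*,e)|\le C\bigl(R^2\|f\|_0+R\|f'\|_0+\|f''\|_0\bigr)\eta\le CR\eta,\qquad|J_r''(x;e,e)|\le CR^2\eta^2 .$$

Thus (5.11) is again $O(\delta)$.

For small $\delta$ it follows that $\nabla^2J_r(\cdot,d)\ge\gamma I$ on $V$. In each case $\eta$ is at most $\delta/\epsilon$ times the radius of $V$. By (5.9), all global minimizers are interior to $V$ when $\delta$ is small. This completes the proof of assertion 1.

*The remaining assertions.* By Lemma 4, density and (4.1), $J_r(x,d)$ is continuous on the compact set $K\times[r_0,R]$. A unique minimizer therefore depends continuously on $r$, which is assertion 2.

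By (4.1), (5.10) and assertion 3, $J_r(x_{r_1}(d),d)^{1/2}\le C\eta$ for $r\ge r_1$. By (5.9) the set in assertion 4 lies within $C\eta$ of $x^*$, and hence in $V$ for small $\delta$.

Finally, let $\tilde x=x_r(\tilde d)$. Strong convexity on $V$ and (5.4) give

$$\gamma|x_r(d)-\tilde x|\le|\nabla J_r(\tilde x,d)-\nabla J_r(\tilde x,\tilde d)|=|\nabla J_r(\tilde x;d+\tilde d,d-\tilde d)|\le C\|d-\tilde d\|_0 .\qquad\square$$

Assertion 4 shows that intermediate values of $r$ are unnecessary. A descent method for $J_R$ on $K$, started at $x_{r_1}(d)$, stays in a region of strong convexity that contains the global minimizer.

**Corollary 2** *Assume (H1)–(H5) and $d^*\in D_1$. Let $0\le s<1$ and $\|e\|_s\le\eta$, where $0<\eta\le\delta r_1$. Then the conclusions of Theorem 1 hold for*

$$\eta/\delta\le r\le(\delta/\eta)^{1/(1-s)} .$$

**Proof:** Use (3.1) in case (c). □

### 5.5 Limits of the abstract theory

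The next result shows that the condition $\|e\|_0\le\delta r_0$ has the correct order. It also shows that the noise norm in case (a) cannot be lowered, so (H5) cannot be omitted from case (c).

**Theorem 2**

1. *There is a problem satisfying (H1)–(H5), with $y^*\in Y_3$, such that for arbitrarily small $r$ and some $e$ with $\|e\|_2=\|e\|_0=3r$, the function $J_r(\cdot,d^*+e)$ has no stationary point in $K$.*
2. *There is a problem satisfying (H1)–(H4), with $y^*\in Y_3$, such that for every $s<2$ there are $e\in D_2$, arbitrarily small in $D_s$, for which $J_\infty(\cdot,d^*+e)$ has at least two global minimizers on $K$.*

**Proof:** Let $A(x)$ be rotation of $\mathbb R^2$ through the angle $x$, let $Wy=y_2$, and let $d^*=(1,0)$. Then $J_r=r^2(1+r^2)^{-1}\sin^2x$ and $J_0=J_\infty=\sin^2x$. All assumptions hold with $K=[-1,1]$. We take the direct sum of this problem with a second one whose exact data are zero. The objective functions add, and (H4) is unaffected.

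1. Let the second summand be $\ell^2$ with trivial scales, $A(x)y=(e^xy_j/j)_j$ and $W=I$. The assumptions hold with $T(x)=e^{x_0-x}I$. Take $r=1/j$, and let the noise be $3r$ times the $j$th basis vector. It contributes $9r^2/(1+e^{2x})$ to $J_r$. On $K$, therefore, $\partial_xJ_r\le r^2-9r^2/(2\cosh^2x)<0$.

2. For the second summand take $Y_s=D_s=H^s(\mathbb T)$ with Lebesgue measure, $\Lambda=(1-\partial_t^2)^{1/2}$, and
$$A(x)y=(\Lambda y)(\cdot-x),\qquad Wy=\chi\Lambda y,$$
where $\chi$ is smooth. Assumptions (H1)–(H3) hold with $T(x)$ a translation. If $O=\{\chi\ne0\}$, noise $e$ in this summand gives
$$J_\infty(x,d^*+e)=\sin^2x+\int_Oe(t+x)^2\,dt .$$
Every open set $O$ arises from some $\chi$. Take
$$O=\bigcup_{k\ge1}\bigl(I_k\cap\{\cos n_kt>0\}\bigr),\qquad I_k=\{10^{-k}<|t|<2\cdot10^{-k}\},$$
and put $c_n=\int_O\cos nt\,dt$. Fix $n_1,\dots,n_{k-1}$ and let $n_k\to\infty$. The contribution of the earlier pieces to $c_{n_k}$ tends to zero, and that of the $k$th tends to $|I_k|/\pi$. The later pieces have total measure at most $|I_k|/9$. We can thus choose integers $n_k\ge10^{k^2}$ inductively so that $c_{n_k}\ge|I_k|/10$.

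   We may assume $1\le s<2$. Let $e=\eta(1+n^{-s}\cos nt)$, so that $\|e\|_s\le C\eta$. Since $O$ is symmetric, $J_\infty$ is even in $x$, and
$$J_\infty''(0,d^*+e)=2-2\eta^2\bigl(n^{2-s}c_n+n^{2-2s}c_{2n}\bigr).$$
For any fixed $\eta>0$ this is negative when $n=n_k$ and $k$ is large. Then $0$ is not a minimizer, and the global minimizers occur in pairs $\pm x$. □

## 6 The examples revisited

### 6.1 Existing theory

For plane waves, Symes [7] bounds the error of every stationary point by a multiple of $\|e\|_0/r$, provided the source is sufficiently oscillatory relative to $r$; see [2, Theorems 26 and 27]. The path theorem of [2] is applied there with $y^*\in H^5$ for plane waves and $y^*\in H^6$ for the layer. In both cases the noise lies in $H^3$ and is small in $H^2$. The dual point of view is also the subject of [3], which we have not been able to consult; our comparisons are with [2].

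The later work known to us addresses different questions. Symes [8] shows that, in layered acoustics, the stationary points of a differential semblance function are global minimizers in the high frequency limit. For a single transmitted trace, [9] and [10] locate all stationary points of a penalty function. They allow large $L^2$ noise and give explicit constants, which Theorem 1 does not, but they do not produce a path ending at the OLS minimizer. Van Leeuwen and Yang [11] identify both limits in the penalty parameter when there are finitely many measurements. Michelena, Ferreira Da Costa and Picheral [5] estimate the basin of convexity for finite–dimensional separable least squares with a $C^3$ forward matrix.

### 6.2 Verification of hypotheses

For (2.1), let $D_0=E$ and $Y_1$ consist of the functions in $L^2(I\times\mathbb T)$ and $H^1(I\times\mathbb T)$, respectively, with mean zero in $t$. Put $\|y\|_{Y_1}^2=\|\partial_ty\|_0^2+\|\partial_hy\|_0^2$. Generate both scales by $\Lambda=|\partial_t|$. Thus $D_s$ requires no regularity across receivers.

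**Theorem 3** *Consider either problem of Section 2, with $y^*\in H^1(\mathbb T)$ nonzero and of mean zero. Let $K\subset U$ be any compact set with $x^*$ in its interior. Then (H1)–(H5) hold. If $y^*\in H^2(\mathbb T)$, case (c) of Theorem 1 and Corollary 2 apply. When case (c) holds with $R=\infty$, we also have $|x_r(d)-x_\infty(d)|\le C/r$ for $r\ge1$.*

**Proof:** We have $\|A(x)y\|_0=\|\partial_ty\|_0$. This gives (H1) and shows that $G$ is constant. On the $n$th Fourier mode in $t$, the time shift is multiplication by $e^{-in\tau(x,h)}$, whose $j$th derivative in $x$ is $O(|n|^j)$. Dominated convergence gives (H2).

For (H3), put $\sigma(h)=\tau(x,h)-\tau(x_0,h)$ and $T(x)y=y(h,t+\sigma(h))$. Then

$$\|WT(x)y\|^2=\|\partial_hy+(\partial_h\sigma)\,\partial_ty\|_0^2,$$

which is smooth in $x$. The operator $S_r$ commutes with time translations, and hence with $\Lambda$. Its bound on $Y_1$ therefore holds on $Y_3$, which is (H5).

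For (H4), write $\theta=\partial_h\tau(x,\cdot)$ and $\theta^*=\partial_h\tau(x^*,\cdot)$. The last display gives

$$J_0(x)=\|d^*\|_0^2\,\|\theta-\theta^*\|_{L^2(I)}^2 .$$

For plane waves this is a positive multiple of $(x-x^*)^2$.

For the layer, $\theta=2h/(c\sqrt{z^2+h^2})$. Its derivatives in $c$ and $z$ are nonzero multiples of $\theta$ and $\theta/(z^2+h^2)$. These are linearly independent, so the Hessian at $x^*$ is positive definite. At a stationary point, $\theta-\theta^*$ is orthogonal to both. The ratio $\theta/\theta^*$ is constant or strictly monotone on $(0,H)$. If $\theta\not\equiv\theta^*$, orthogonality to $\theta$ forces exactly one sign change of $\theta-\theta^*$, at some $h_0$. But

$$\theta\,\bigl[(z^2+h^2)^{-1}-(z^2+h_0^2)^{-1}\bigr]$$

also changes sign only at $h_0$, so it cannot be orthogonal to $\theta-\theta^*$. Hence $\theta\equiv\theta^*$, which implies $x=x^*$. This proves (H4). If $y^*\in H^2(\mathbb T)$, then $d^*\in D_1$.

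For the rate, let $\Delta$ be the Neumann Laplacian on $I$. After the time shift, $I-M_r$ acts on the $n$th mode as $(I-r^2n^{-2}\Delta)^{-1}$, and $I-M_\infty$ is the projection onto constants. The spectral gap of $\Delta$ gives $0\le J_\infty-J_r\le Cr^{-2}\|d\|_1^2$. Since $J_\infty(x_\infty)\ge J_r(x_\infty)\ge J_r(x_r)$, strong convexity on $V$ yields

$$\tfrac\gamma2|x_r-x_\infty|^2\le J_\infty(x_r)-J_\infty(x_\infty)\le J_\infty(x_r)-J_r(x_r)\le Cr^{-2}.\qquad\square$$

### 6.3 An explicit formula for plane waves

From now on we consider plane wave detection with $K=[-1,1]$ and $x^*=0$. Let $p_{n,\sigma}=\sqrt2\cos n(t+\sigma h)$. Distinct frequencies contribute additively to $J_r$, and

$$J_r(x,p_{n,\sigma})=F\bigl(r/n,\,n(x-\sigma)\bigr),\qquad F(\varepsilon,k)=1-\bigl\langle(I-\varepsilon^2\Delta)^{-1}e^{ikh},e^{ikh}\bigr\rangle .$$

The Neumann problem has the solution

$$(I-\varepsilon^2\Delta)^{-1}e^{ikh}=\frac1{1+\varepsilon^2k^2}\left(e^{ikh}+\varepsilon k\sin k\,\frac{\cosh(h/\varepsilon)}{\sinh(1/\varepsilon)}-i\varepsilon k\cos k\,\frac{\sinh(h/\varepsilon)}{\cosh(1/\varepsilon)}\right).$$

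With $\ell(u)=u^2/(1+u^2)$, integration gives

$$F(\varepsilon,k)=\ell(\varepsilon k)-\frac{\varepsilon^3k^2}{(1+\varepsilon^2k^2)^2}\left(\tanh\frac1\varepsilon+\frac{2\sin^2k}{\sinh(2/\varepsilon)}\right).\tag{6.1}$$

The limit as $\varepsilon\to\infty$ is $F_\infty(k)=1-(\sin k/k)^2$.

The resolvent has a positive symmetric kernel and preserves constants. So $F(\varepsilon,k)$ is the average of $1-\cos k(h-\tilde h)$ against a probability density on $[-1,1]^2$. It follows that, uniformly for $0<\varepsilon\le\infty$,

$$F_k(\varepsilon,k)=\tfrac23\kappa(\varepsilon)k+O(|k|^3),\qquad F_k(\varepsilon,k)/k\ge c\,\kappa(\varepsilon)\quad(0<|k|\le1).\tag{6.2}$$

Here $\kappa(\varepsilon)=\frac32F_{kk}(\varepsilon,0)=3\varepsilon^2(1-\varepsilon\tanh(1/\varepsilon))$ is positive and tends to $1$ as $\varepsilon\to\infty$.

Formula (6.1) shows why it matters that the range conditions have been removed. For $d^*=p_{1,0}$ it gives

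$$r^{-2}J_r(x,d^*)-J_0(x)=-rx^2+O(r^2).$$

The condition $W^*Wy_0\in\mathcal R(A^*A)$ would make this difference $O(r^2)$, by [2, Corollary 3]. That condition therefore fails here for every $x\ne0$. Its verification in [2, Section 7.3] omits the boundary terms at the ends of the receiver interval. Lemma 6 recovers the $C^2$ convergence without it.

### 6.4 Sharpness

Our first example shows that the upper endpoint in Corollary 2 has the correct order for every $s\in[0,1)$.

**Theorem 4** *Let $d^*=p_{1,0}$ and $r_0>0$. There are a constant $C$, numbers $R_n\to\infty$, and smooth functions $e_n$ with*

$$\|e_n\|_s\le CR_n^{\,s-1}\qquad(0\le s\le1),$$

*such that no continuous map $r\mapsto x_r$ from $[r_0,R_n]$ to $K$ satisfies $\partial_xJ_r(x_r,d^*+e_n)=0$ for all $r$.*

**Proof:** We use two weak waves of high frequency to produce a subcritical pitchfork bifurcation, and then break its symmetry.

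*The limiting derivative.* Put $\nu=27/20$ and

$$\psi(\rho,q)=\nu\rho\bigl[\ell'(\rho(q-1))+\ell'(\rho(q+1))\bigr],\qquad\Gamma(\rho,q)=2q+\psi(\rho,q).$$

The function $\Gamma$ is odd in $q$. With $w=\rho^2$,

$$\Gamma_q(\rho,0)=2-4\nu\,\frac{w(3w-1)}{(1+w)^3}.$$

The fraction is nonpositive for $w\le1/3$. It increases on $[1/3,2]$, where its derivative has the sign of $-3w^2+8w-1$, and it equals $10/27$ at $w=2$. Thus $\Gamma_q(\rho,0)>0$ for $0\le\rho<\sqrt2$, and $\Gamma_q(\sqrt2,0)=0$. Moreover $\Gamma_{qqq}(\sqrt2,0)=8\nu\,\ell^{(4)}(\sqrt2)<0$, since $\ell^{(4)}(\sqrt2)=-8/81$.

We can therefore choose, in this order:

- $q_1\in(0,1)$ with $\Gamma(\sqrt2,q)<0$ for $0<q\le q_1$;
- $\rho_1\in(1/4,\sqrt2)$ with $\Gamma(\rho,q_1)<0$ for $\rho_1\le\rho\le\sqrt2$;
- $q_0\in(0,q_1)$ with $\Gamma(\rho,q_0)>0$ for $0\le\rho\le\rho_1$;
- $\beta\in(0,q_0)$ with $\Gamma(\rho,q_0)>2\beta$ for $0\le\rho\le\rho_1$.

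Since $\ell$ is even and convex on $[-1/2,1/2]$, we also have $\psi(\rho,q_0)\ge0$ for $\rho\le1/4$.

*The noise.* For a large constant $L$ and a much larger integer $n$, put

$$\lambda=L/n,\qquad R_n=\sqrt2/\lambda,\qquad e_n=\lambda\sqrt{\nu/3}\,\bigl(p_{n,\lambda(1-\beta)}+p_{2n,-\lambda(1+\beta)}\bigr).$$

For fixed $L$, the bound $\|e_n\|_s\le C\lambda n^s$ has the required form. In the variables $q=x/\lambda+\beta$ and $\rho=\lambda r$,

$$J_r(x,d^*+e_n)=F\bigl(r,\lambda(q-\beta)\bigr)+\frac{\nu\lambda^2}3\Bigl[F\bigl(\tfrac\rho L,L(q-1)\bigr)+F\bigl(\tfrac\rho{2L},2L(q+1)\bigr)\Bigr].$$

Let $g=3\lambda^{-2}\partial_qJ_r$. By (6.1) and (6.2),

$$g(\rho,q)=2\kappa(r)(q-\beta)+\psi(\rho,q)+O(\lambda^2+L^{-1})$$

uniformly for $0<\rho\le\sqrt2$ and $0\le q\le1$. The factor $L$ that comes from differentiating the sine in (6.1) is absorbed by the denominator $\sinh(2L/\rho)$.

For $r\ge r_0$, $\kappa(r)$ has a positive lower bound. For $\rho\ge1/4$, $\kappa(r)\to1$ uniformly as $\lambda\to0$, so $g$ is close to $\Gamma-2\beta$ there. Fix $L$ sufficiently large. For all large $n$ we then have

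$$\begin{aligned}
g(\rho,0)&<0&&(\lambda r_0\le\rho\le\sqrt2),&\qquad g(\rho,q_0)&>0&&(\lambda r_0\le\rho\le\rho_1),\\
g(\rho,q_1)&<0&&(\rho_1\le\rho\le\sqrt2),& g(\sqrt2,q)&<0&&(0\le q\le q_1).
\end{aligned}\tag{6.3}$$

*The obstruction.* At $r=r_0$, Lemma 3 bounds the derivative of $J_{r_0}(\cdot,e_n)$ by $C\lambda^2$. By (6.2), every stationary point of $J_{r_0}(\cdot,d^*+e_n)$ in $K$ has $|x|\le C\lambda^2$. A path of stationary points must therefore start at $q=\beta+O(\lambda)\in(0,q_0)$.

If the path is continuous, (6.3) keeps it in $(0,q_0)$ until $\rho=\rho_1$, and then in $(0,q_1)$ until $\rho=\sqrt2$. But $g(\sqrt2,\cdot)$ has no zero in that interval. □

Finally, the regularity required of the exact data in case (c) cannot be lowered, even when the noise contains a single frequency.

**Theorem 5** *There are exact plane wave data $d^*\in\bigcap_{s<1}D_s$ and perturbations $e$, arbitrarily small in every $D_s$, for which $J_\infty(\cdot,d^*+e)$ has at least two global minimizers on $K$.*

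**Proof:** Let $n_k=2^{k^2}$, $a_k=3^k/n_k$ and

$$d^*=p_{1,0}+\sum_{k\ge1}a_kp_{n_k,0},\qquad e_\beta=p_{1,\beta}-p_{1,0}.$$

Then $d^*\in D_s$ for all $s<1$, and $\|e_\beta\|_s\le|\beta|$ for all $s$. We have

$$J_\infty(x,d^*+e_\beta)=F_\infty(x-\beta)+\phi(x),\qquad\phi(x)=\sum_ka_k^2F_\infty(n_kx).$$

The function $\phi$ is even, and it is $C^1$ because $\sum a_k^2n_k<\infty$. It is $C^2$ away from zero because $F_\infty''(u)=O(u^{-2})$.

We have $F_\infty''\le2/3$ everywhere and $F_\infty''(j\pi)=-2/(j\pi)^2$ for integers $j\ne0$. Since $n_k$ divides all later frequencies,

$$\phi''(\pm\pi/n_k)\le\frac23\sum_{j<k}9^j-\frac2{\pi^2}\,9^k\le\Bigl(\frac1{12}-\frac2{\pi^2}\Bigr)9^k\longrightarrow-\infty .$$

So for large $k$, neither of the points $\pm\pi/n_k$ is a local minimizer for any $\beta$.

Suppose that the global minimizer $x(\beta)$ were unique for all $\beta\in[0,\beta_0]$, where $0<\beta_0\le1$. It would be continuous in $\beta$, with $x(0)=0$. Also $x(\beta_0)\ne0$, because the derivative at zero is $F_\infty'(-\beta_0)\ne0$ by (6.2). Then $|x(\beta)|$ would take the value $\pi/n_k$ for every large $k$, a contradiction. Uniqueness therefore fails for arbitrarily small $\beta$. □
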